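# Minimax Rates for Fiber Direction Smoothing in Diffusion MRI with Voxel-Specific Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Direction smoothing in diffusion MRI pools neighboring voxels on the premise that the fiber direction varies smoothly, and asks nothing of the eigenvalues. This paper determines how accurate any such procedure can be. Each of $n$ voxels on a $d$-dimensional grid holds one axially symmetric tensor. The direction field has two bounded derivatives, the eigenvalues vary freely in a compact range, and the gradient directions and the Rician noise level are fixed and known. First, no voxel-wise estimator has the true direction as its unique Karcher mean, except on a nowhere dense set of tensors. Second, the classical rate $n^{-2/(4+d)}$ is unattainable for every design, although it is attained up to a factor $n^{o(1)}$ for almost every design. Third, for every design with rational directions the minimax rate is $n^{-2/(8+d)+o(1)}$. For a direction shared by all voxels this is $n^{-1/4+o(1)}$. An explicit condition decides which of the two exponents applies to any design with algebraic coordinates. The slower exponent comes from the curvature of the set of axially symmetric tensors: without axial symmetry, rational designs admit no polynomial rate.

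## 1. Introduction

Diffusion magnetic resonance imaging (dMRI) records how the motion of water attenuates a signal along a finite set of gradient directions. In white matter the attenuation is strongest along the local fiber bundle, and tractography reconstructs the bundles from estimates of this direction. A single voxel gives a noisy estimate, so it is common to borrow information from its neighbors.

One approach is to smooth the diffusion tensors (e.g., Yuan et al., 2012; Carmichael et al., 2013). Wong et al. (2016) proposed to smooth only the directions. They model each fiber by an axially symmetric tensor with its own eigenvalues, estimate the directions voxel by voxel, and take a weighted Karcher mean. Their Theorem 2, stated for one fiber and one spatial dimension, gives a bias of order $h^2$ and a variance of order $1/(nh)$ at bandwidth $h$. This yields the rate $n^{-2/5}$. The target in that theorem is the Karcher mean of the distribution of the voxel-wise estimate. It leaves open how well the fiber direction itself can be recovered when nothing else is smooth.

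The eigenvalues are then incidental parameters in the sense of Neyman and Scott (1948). It is known that such parameters can destroy root-$n$ estimation (Ishwaran, 1999; Chamberlain, 2010). Bonhomme (2012) and Dhaene and Weidner (2023) construct exact and approximate moment conditions that eliminate them. Butucea and Taupin (2008) obtain upper bounds in nonlinear errors-in-variables models by means of suitable weight functions. On the analytic side, Coman and Poletsky (2010) show that the size of polynomials on the curve $(e^z,e^{\eta z})$ depends on the rational approximations of $\eta$. These works do not give minimax exponents for the present problem.

The goal of this paper is to find those exponents. We consider one axially symmetric fiber per voxel, a fixed design, a fixed known noise level and a twice differentiable direction field. The results fall into three parts.

**Part 1:** Whichever voxel-wise estimator is used, its Karcher mean fails to be the fiber direction, or fails to be unique, on a dense open set of tensors.

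**Part 2:** No procedure attains the classical smoothing rate, even with access to the raw data. For designs with algebraic coordinates, and for almost all designs, we find the exact minimax exponent. It takes one of two values. The smaller occurs precisely when, for some direction, the squared cosines with the gradients all lie in an arithmetic progression. This is so for every rational design and for the six icosahedral axes. In one spatial dimension the exponent then falls from $2/5$ to $2/9$.

**Part 3:** Neither axial symmetry nor the restriction on the design can be omitted. Without either one, there are designs for which no polynomial rate holds.

The lower bounds use moment matching, and the upper bounds use unbiased estimators of polynomials. Both devices are familiar from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The main work is to construct polynomials that separate any two directions for all values of the eigenvalues.

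Section 2 describes the model. Sections 3 and 4 treat voxel-wise estimation and spatial smoothing, and Section 5 discusses the scope of the results. All proofs are in the Supplemental Material that follows.

## 2. Tensor model

A *design* is a list $u_1,\dots,u_m$ of unit vectors such that the matrices $u_iu_i^\top$ span the symmetric $3\times3$ matrices. In particular $m\ge6$. Let $\mathcal M$ be the unit sphere with $p$ and $-p$ identified, and let $d^*(p,q)=\arccos|p^\top q|$.

A voxel with fiber direction $p\in\mathcal M$ has the tensor
$$
D=\xi I_3+\alpha pp^\top,\qquad(\xi,\alpha)\in\mathcal K, \tag{1}
$$
where $\mathcal K\subset(0,\infty)^2$ is a known compact rectangle with nonempty interior. The rectangle may be arbitrarily small. This is the one-fiber case of the parametrization of Wong et al. (2016). The measurements are
$$
S(u_i)\sim\mathrm{Rician}\bigl(S_0\exp(-b\,u_i^\top Du_i),\sigma\bigr),\qquad i=1,\dots,m,
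$$
independently across gradients and voxels. The positive numbers $S_0$, $b$ and $\sigma$ are fixed and known.

## 3. Voxel-wise estimation of the direction

Let $\hat p$ be any measurable $\mathcal M$-valued function of the measurements in one voxel, for example the maximum likelihood estimate. Its Karcher means are the minimizers of
$$
F_D(q)=\mathbb E_D\,d^{*2}(\hat p,q).
$$

**Theorem 1.** *For every design and every $\hat p$, the set of $(p,\xi,\alpha)\in\mathcal M\times\mathcal K$ for which $p$ is the unique minimizer of $F_D$ is nowhere dense.*

Thus no fixed bias correction of the voxel-wise step makes the target of Karcher smoothing equal to the fiber direction throughout an open set of tensors. We therefore turn to arbitrary procedures based on the raw data.

## 4. Spatial smoothing with voxel-specific eigenvalues

### 4.1. Minimax error

For $d\in\{1,2,3\}$, place $n=(2N+1)^d$ voxels on the regular grid in $[-1,1]^d$. A direction field $p(s)$ is *admissible* if $p(s)p(s)^\top$ is twice continuously differentiable, with first and second partial derivatives bounded by a given constant $B>0$. We write $d=0$ for the case in which all $n$ voxels share one unknown direction. In every case, each voxel has its own unknown pair $(\xi,\alpha)\in\mathcal K$.

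The *minimax error* $\Delta_n$ is the infimum of those $\delta$ for which some estimator $\hat p_n$, computed from all the measurements, satisfies
$$
\mathbb P\{d^*(\hat p_n,p(0))>\delta\}\le\tfrac14
$$
for every admissible field and every assignment of eigenvalues.

### 4.2. Resonant designs

Write $a_i(p)=(u_i^\top p)^2$ and $a(p)=(a_1(p),\dots,a_m(p))$. The entries of $a(p)$ are never all equal, because $pp^\top$ is not a multiple of $I_3$. We may therefore define
$$
\theta_i(p)=\frac{a_i(p)-\min_ja_j(p)}{\max_ja_j(p)-\min_ja_j(p)},\qquad
\Theta=\{\theta(p):p\in\mathcal M\}.
$$
The set $\Theta$ is a compact subset of $[0,1]^m$.

A design is *resonant* if $\Theta$ contains a rational point. Equivalently, there is a direction $p_0$ such that
$$
a_i(p_0)=c_0+c_1\nu_i,\qquad\nu_i\in\{0,1,\dots,H\}, \tag{2}
$$
for some real $c_0$, some $c_1>0$ and some integer $H$.

A design is *rational* if each $u_i$ is proportional to a rational vector. Every rational design is resonant, since any rational direction $p_0$ satisfies (2). The six icosahedral axes are also resonant: with $p_0=u_1$, the values $a_i(p_0)$ are $1$ and $1/5$.

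A design is *tame* if there are $c,C>0$ such that, for every integer $v\ge1$ and every $\nu\in\{0,\dots,v\}^m$, the distance from $\nu/v$ to $\Theta$ is either zero or at least $cv^{-C}$.

**Proposition 1.** *Every design with algebraic coordinates is tame. For each $m\ge6$, Lebesgue almost every design is tame and not resonant.*

### 4.3. Theoretical results

**Theorem 2.** *For every design and every $d\in\{0,1,2,3\}$, $n^{2/(4+d)}\Delta_n\to\infty$.*

The next theorem is the main result.

**Theorem 3.** *For every tame design and every $d\in\{0,1,2,3\}$,*
$$
\Delta_n=
\begin{cases}
n^{-2/(8+d)+o(1)}&\text{if the design is resonant,}\\
n^{-2/(4+d)+o(1)}&\text{otherwise.}
\end{cases}
$$
*The lower bound in the first case holds for every resonant design, tame or not.*

**Table 1.** Minimax exponents given by Theorem 3.

| Design | $d=0$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| Almost every design | $1/2$ | $2/5$ | $1/3$ | $2/7$ |
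| Every rational design | $1/4$ | $2/9$ | $1/5$ | $2/11$ |

Here is an informal account of the exponent $1/4$. Suppose the fiber makes a small angle $\eta$ with a direction $p_0$ satisfying (2). Up to a common factor and to first order in $\eta$, the signals are polynomials in $e^{-bc_1\alpha}$ and $\alpha\eta$. To extract $\eta$ one needs $\alpha$, which is a logarithm of the first quantity. Polynomials of a degree low enough to be estimated approximate this logarithm only to accuracy $n^{-o(1)}$.

At second order, axial symmetry supplies a further term $\alpha\eta^2$, and its ratio to $\alpha\eta$ is free of $\alpha$. The error is therefore roughly $\min(\eta,n^{-1/2}/\eta)$ for $\eta\ge n^{-1/2}$. This is largest at $\eta=n^{-1/4}$.

### 4.4. Role of the assumptions

**Theorem 4.** *Let $d\in\{0,1,2,3\}$.*

*(a) Fix $\epsilon_0>0$. Enlarge model (1) by allowing the two minor eigenvalues to differ by at most $\epsilon_0$, where $\xi$ is now their mean and $\xi+\alpha$ is the largest eigenvalue. Then every resonant design has minimax error $n^{-o(1)}$.*

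*(b) In model (1), for each $m\ge6$ there is a dense $G_\delta$ set of designs for which*
$$
\liminf_{n\to\infty}\frac{\log(1/\Delta_n)}{\log n}=0.
$$

Wong et al. (2016) adopt axial symmetry to simplify estimation and interpretation. Theorems 3 and 4(a) show that, for rational designs, it also makes a polynomial rate possible.

## 5. Discussion

When only the direction is smooth, the classical exponent can be recovered for the true fiber direction under almost every design. For rational designs it cannot, and Theorem 3 gives the exact loss.

The upper bounds are proved for one fiber per voxel. The lower bound for resonant designs persists when known crossing fibers are added (Section S3), but we have no matching upper bound for unknown crossing fibers. The lower bounds use eigenvalues drawn independently across voxels, and they do not apply when the whole tensor field is assumed smooth.

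The results are asymptotic at a fixed noise level. The factors $n^{o(1)}$ depend on the design, notably through $H$ in (2), so we make no claim about the size of the effect in a particular scan. The estimator of Section S5 serves to show that the exponents are sharp and is not designed for computation.

## Supplemental Material

### S1. Preliminaries

Positive constants $c,C$ may change from line to line. Choose units so that $2b=1$, and put
$$
X_i=\frac{S(u_i)^2}{2\sigma^2},\qquad\lambda_i(D)=\lambda_0\exp(-u_i^\top Du_i),\qquad\lambda_0=\frac{S_0^2}{2\sigma^2}.
$$
All $\lambda_i$ lie in a fixed compact subinterval of $(0,\lambda_0]$. We use multi-index notation. For a polynomial or Laurent polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. Given a direction $p_0$ and a unit vector $p_\perp$ orthogonal to it, write $p_\eta=p_0\cos\eta+p_\perp\sin\eta$.

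**Likelihood.** Let $\mathcal H=L^2(\mathbb R_+^m,e^{-\sum x_i}dx)$, with norm $\|\cdot\|$. The products $\mathsf L_k$ of Laguerre polynomials form an orthonormal basis. By their generating function, the density of $X$ with respect to the reference measure is
$$
f_\lambda(x)=\prod_ie^{-\lambda_i}I_0(2\sqrt{\lambda_ix_i})=\sum_{k\in\mathbb N_0^m}\frac{(-1)^{|k|}\lambda^k}{k!}\mathsf L_k(x). \tag{3}
$$
The map $\lambda\mapsto f_\lambda$ is smooth into $\mathcal H$. Since the Bessel function satisfies $I_0\ge1$, any two mixtures $f,f'$ of these densities obey
$$
\chi^2(f,f')\le e^{m\lambda_0}\|f-f'\|^2. \tag{4}
$$

**Unbiased estimation.** By (3), $(-1)^{|k|}k!\,\mathsf L_k(X)$ is unbiased for $\lambda^k$. In one variable $|k!\,\mathsf L_k(x)|\le(x+k)^k$, and $\mathbb Ee^{X_i/2}$ is uniformly bounded. Hence every polynomial $P(\lambda)$ of degree at most $L$ has an unbiased estimator $\hat P$ with
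$$
(\mathbb E\hat P^2)^{1/2}\le(CL)^L\|P\|_1. \tag{5}
$$

**Two-point bound.** Take two admissible fields whose values at $0$ are at distance $\delta$. Under each, draw the eigenvalues independently across voxels. Suppose the voxel-wise $\chi^2$ divergences sum to at most $1/2$. Then the total variation distance between the two laws is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$, and so $\Delta_n\ge\delta/2$.

To build fields, fix a smooth $\omega:\mathbb R^d\to[0,1]$ supported in $[-1,1]^d$, with $\omega(0)=1$. For $d=0$, set $\omega=1$.

### S2. Proofs of Theorems 1 and 2

**Lemma 1.** *Almost every $p\in\mathcal M$ has the following property. If $\psi\in\mathcal H$ and $\mathbb E_D\psi=0$ for all $D=\xi I_3+\alpha pp^\top$ with $(\xi,\alpha)$ in a nonempty open set, then $\mathbb E_D\psi=0$ for every tensor $D$.*

*Proof.* Put $A_k=\sum_ik_iu_iu_i^\top$. For $p$ outside a countable union of conics, distinct matrices $A_k$ give distinct numbers $p^\top A_kp$. Fix such a $p$.

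By (3), $\mathbb E_D\psi=\sum_kb_k\lambda^k$ with $|b_k|\le\|\psi\|/k!$. The hypothesis says that
$$
\sum_{l\ge0}(\lambda_0e^{-\xi})^l\sum_{|k|=l}b_ke^{-\alpha p^\top A_kp}=0
$$
on an open set. Each inner sum is finite and must vanish on an interval of values of $\alpha$. Distinct exponentials are linearly independent, and $|k|=\operatorname{tr}A_k$. It follows that $\sum_{k:A_k=A}b_k=0$ for every $A$.

For any $D$, the monomial $\lambda(D)^k=\lambda_0^{\operatorname{tr}A_k}e^{-\operatorname{tr}(A_kD)}$ depends on $k$ only through $A_k$. The conclusion follows. ∎

*Proof of Theorem 1.* Suppose the set is dense in a nonempty open product $O\times U$, with $O\subset\mathcal M$ connected. By continuity, $p$ minimizes $F_D$ for every $(p,\xi,\alpha)\in O\times U$.

By Fubini's theorem, for almost every $p$ the event $\{\hat p^\top p=0\}$ is null for the reference measure, and hence for all $D$. At such a $p$, dominated convergence shows that every $F_D$ is differentiable, with gradient $\mathbb E_D\psi_p$. Here $\psi_p=\nabla_qd^{*2}(\hat p,q)|_{q=p}$ is bounded.

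If also $p\in O$, this gradient vanishes for all $D=\xi I_3+\alpha pp^\top$ with $(\xi,\alpha)\in U$. By Lemma 1, for almost every $p\in O$ it then vanishes for all $D$. Each $F_D$ is Lipschitz, so it is constant on $O$. No $F_D$ can have a unique minimizer in $O$, which is a contradiction. ∎

*Proof of Theorem 2.* Choose $p_0$ as in Lemma 1. Let $f^{\phi}(\xi,\alpha)$ be the density (3) for the direction $p_\phi$. Let $g_0$ be the uniform density on $\mathcal K$, and let $\dot f$ be the derivative of $\int f^\phi g_0$ at $\phi=0$.

Suppose $\psi$ is orthogonal to $\int f^0g$ for every bounded $g$. By Lemma 1 it is orthogonal to every $f^\phi(\xi,\alpha)$, and therefore to $\dot f$. Thus, given $\epsilon>0$, there is a bounded $g$ with $\|\dot f-\int f^0g\|\le\epsilon$. Taking the inner product with $1$ gives $|\int g|\le\epsilon$. After subtracting $(\int g)g_0$, we may assume that $\int g=0$ and that the error is at most $C\epsilon$.

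For all sufficiently small $\phi\ge0$, the function $g_0+\phi g$ is a density, and
$$
\Bigl\|\int f^\phi g_0-\int f^0(g_0+\phi g)\Bigr\|\le C\epsilon\phi
$$
with $C$ independent of $\epsilon$.

Put $\phi(s)=c\delta\,\omega(s/\sqrt\delta)$, where $c$ is small enough for $p_{\phi(s)}$ to be admissible. Compare this field, under the eigenvalue density $g_0$, with the constant field $p_0$ under the densities $g_0+\phi(s)g$. When $n\delta^{d/2}\ge1$, the divergences sum to at most $C\epsilon^2n\delta^{2+d/2}$. The two-point bound gives $\Delta_n\ge c(\epsilon^2n)^{-2/(4+d)}$ for large $n$, and $\epsilon$ is arbitrary. ∎

### S3. Lower bounds for resonant designs

**Lemma 2.** *Fix $c_1>0$, an integer $R\ge1$ and a nondegenerate compact interval $I\subset(0,\infty)$. Let $N\ge1$ and*
$$
G(\alpha)=\sum_{i=0}^NQ_i(\alpha)e^{-c_1i\alpha},\qquad\deg Q_i<R.
$$
*Then $\sum_i\|Q_i\|_1\le C^N\int_I|G|$.*

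*Proof.* Let $T$ be the shift by $t=|I|/(2R^2N)$, and put $z_i=e^{-c_1it}$. The operator $(T-z_i)^R$ annihilates the $i$th summand of $G$. Also $|z_i-z_j|\ge c|i-j|/N$. The Lagrange polynomials $\Lambda_i$ for the nodes $z_0,\dots,z_N$ therefore satisfy
$$
\|\Lambda_i\|_1\le\frac{(2N/c)^N}{i!(N-i)!}\le C^N.
$$

Put $B_i=1-(1-\Lambda_i^R)^R$. It is divisible by $(z-z_j)^R$ for $j\ne i$, and $1-B_i$ is divisible by $(z-z_i)^R$. Hence $B_i(T)G$ is the $i$th summand of $G$.

Since $\deg B_i\le R^2N$ and $\|B_i\|_1\le C^N$, the integral of $|Q_i|$ over the left half of $I$ is at most $C^N\int_I|G|$. All norms on polynomials of degree less than $R$ are equivalent, which completes the proof. ∎

**Lemma 3.** *Fix $c_1,R,I$ as above, together with $\rho>0$ and $\nu\in\{0,\dots,H\}^m$. Let $g_0$ be uniform on $I$. For $w\in[-1,1]^m$, put*
$$
\lambda_i(\alpha,\eta)=\rho\exp\{-\alpha(c_1\nu_i+\eta w_i)\}.
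$$
*There is a sequence $\kappa_n\to0$ with $\kappa_n=n^{-o(1)}$, and for each $\kappa\in(0,\kappa_n]$ a density $g_\kappa$ on $I$, such that*
$$
\Bigl\|\int f_{\lambda(\alpha,\eta)}\,g_\kappa(\alpha)\,d\alpha-\int f_{\lambda(\alpha,(1+\kappa)\eta)}\,g_0(\alpha)\,d\alpha\Bigr\|\le C(\eta^R+n^{-1})
$$
*for all $w$ and all $0<\eta\le1$.*

*Proof.* Let $K=\lceil2\log n/\log\log n\rceil$ and $N=HK$. On the space of functions in Lemma 2, define a linear functional by
$$
\alpha^je^{-c_1i\alpha}\mapsto\{(1+\kappa)^j-1\}\int\alpha^je^{-c_1i\alpha}g_0.
$$
For $\kappa\le1$, its norm relative to $L^1(I)$ is at most $C^N\kappa$. By the Hahn–Banach theorem it is represented by a function $g$ with $\|g\|_\infty\le C^N\kappa$. The case $i=j=0$ gives $\int g=0$.

Take $\kappa_n=C_1^{-N}$ with $C_1$ large. Then $g_\kappa=g_0+g$ is a density, and
$$
\int\alpha^je^{-c_1i\alpha}g_\kappa=(1+\kappa)^j\int\alpha^je^{-c_1i\alpha}g_0\qquad(i\le N,\ j<R). \tag{6}
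$$

Now $\lambda(\alpha,\eta)^k=\rho^{|k|}e^{-c_1\alpha\,k\cdot\nu}e^{-\alpha\eta\,k\cdot w}$. Expand the last factor to order $R-1$. For $|k|\le K$, (6) shows that the two means of $\lambda^k$ differ by at most $C^{|k|}\eta^R$. For $|k|>K$ they differ by at most $C^{|k|}$. By (3), the norm in question is at most
$$
C\eta^R+\sum_{l>K}\frac{(mC)^l}{l!}.
$$
The last sum is $n^{-2+o(1)}$. ∎

For a design satisfying (2), choose a constant $\xi_*$ and an interval $I$ so that the segment $\{(\xi_*-c_0\alpha,\alpha):\alpha\in I\}$ lies in the interior of $\mathcal K$. In the rest of this section, $(\xi,\alpha)$ is drawn from this segment. Put $E=p_0p_\perp^\top+p_\perp p_0^\top$. The tensor
$$
\xi I_3+\alpha(p_0p_0^\top+\eta E) \tag{7}
$$
gives exactly the vector $\lambda(\alpha,\eta)$ of Lemma 3, with $\rho=\lambda_0e^{-\xi_*}$ and $w_i=u_i^\top Eu_i$.

*Proof of the lower bounds in Theorem 3.* The nonresonant case follows from Theorem 2. In the resonant case, note that $p_\eta p_\eta^\top=p_0p_0^\top+\eta E+O(\eta^2)$. Since $\lambda\mapsto f_\lambda$ is locally Lipschitz, the bound of Lemma 3 with $R=2$ remains valid for the tensors $\xi I_3+\alpha p_\eta p_\eta^\top$.

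Let $\eta=cn^{-2/(8+d)}$ and $\kappa(s)=\kappa_n\omega(s/\sqrt\eta)$. Compare the constant field $p_\eta$, under the densities $g_{\kappa(s)}$, with the field $p_{(1+\kappa(s))\eta}$ under $g_0$. The first two derivatives of the second field are $O(\kappa_n)$, so it is admissible for large $n$.

The laws differ at $O(n\eta^{d/2})$ voxels. By (4), their divergences sum to at most $Cn\eta^{d/2}(\eta^4+n^{-2})$. This is below $1/2$ for small $c$ and large $n$. Hence
$$
\Delta_n\ge\kappa_n\eta/2=n^{-2/(8+d)-o(1)}.\qquad∎
$$

**Remark.** Suppose a known bounded signal from other fibers is added. Then $\lambda_i$ in Lemma 3 becomes the square of an affine function of $\exp\{-\alpha(c_1\nu_i+\eta w_i)/2\}$. Each $\lambda^k$ is a combination of exponentials of the form treated above, with coefficients of total size at most $C^{|k|}$. The same proof applies with $c_1/2$ in place of $c_1$ and with $N=2HK$.

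*Proof of Theorem 4(a).* For small $\eta$, the tensor (7) belongs to the enlarged model. Its principal direction is $p_\phi$ with $\phi=\frac12\arctan2\eta$, whatever the value of $\alpha$. Apply Lemma 3 at all $n$ voxels, with $\kappa=\kappa_n$ and $\eta=cn^{-1/(2R)}$. The minimax error is then at least $c\kappa_n\eta=n^{-1/(2R)-o(1)}$, and $R$ is arbitrary. ∎

*Proof of Theorem 4(b).* For $j\ge1$, let $\mathcal G_j$ be the set of designs for which there exist a sample size $n\ge j$, directions $p,q$ with $d^*(p,q)>2n^{-1/j}$, and two distributions on $\mathcal K$ whose mixture densities at $p$ and $q$ satisfy
$$
ne^{m\lambda_0}\|f-f'\|^2<\tfrac12.
$$
This set is open. Each of its members has $\Delta_n\ge n^{-1/j}$ for some $n\ge j$. By Baire's theorem, it suffices to show that the closure of $\mathcal G_j$ contains every rational design.

Given a rational design, choose a rational direction $p_0$ with $0<a_i(p_0)<1$ for all $i$. Put
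$$
\eta=cn^{-1/(2j)},\qquad p=p_\eta,\qquad q=p_{(1+\kappa_n)\eta},
$$
where $\kappa_n$ comes from Lemma 3 with $R=j$. Define
$$
E'=\frac{qq^\top-pp^\top}{\kappa_n\eta},\qquad A=pp^\top-\eta E'.
$$
The operator norm of $E'$ is at most one, and
$$
pp^\top=A+\eta E',\qquad qq^\top=A+(1+\kappa_n)\eta E'.
$$

As $n\to\infty$, $A\to p_0p_0^\top$. By the intermediate value theorem there are unit vectors $u_i'\to u_i$ with $u_i'^\top Au_i'=a_i(p_0)$. For the design $(u_i')$, the directions $p$ and $q$ give exactly the two families in Lemma 3, with $w_i=u_i'^\top E'u_i'$. Since $d^*(p,q)=\kappa_n\eta$, this design lies in $\mathcal G_j$ for small $c$ and large $n$. ∎

### S4. Separating polynomials

The next lemma gives a polynomial that nearly vanishes on the curve $w=z^\eta$ and is increasing across it. Its monotonicity rests on the same fact as the positivity theorem of Hunter (1977) for complete symmetric polynomials of even degree. We use the known representation of those polynomials as moments of sums of exponential variables.

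**Lemma 4.** *Let $r$ be an odd positive integer, $M\ge1$, $N=(r+1)(M+1)$ and $0\le\eta\le1/(4r)$. There is a real polynomial $Q(z,w)$, of degree at most $M$ in $z$ and $r$ in $w$, with $\|Q\|_1\le C^N$ and the following properties.*

*(i) For $|t|\le C_0$, $|Q(e^{-t},e^{-t\eta})|\le(C/r)^N$, where $C$ depends only on $C_0$.*

*(ii) For $z>0$ and $w'>w>0$,*
$$
Q(z,w')-Q(z,w)\ge\frac{w'-w}4\Bigl\{\frac{\max(\eta,w'-w)}8\Bigr\}^{r-1}.
$$

*Proof.* For $0\le i\le M$, let $\mathcal Y_i$ be the list of numbers $i'-i+j\eta$, where $0\le i'\le M$, $i'\ne i$ and $0\le j\le r$. For $0\le x\le1/4$, put $G_i(x)=\prod_{y\in\mathcal Y_i}(y-x)^{-1}$.

The $r+1$ numbers $y-x$ belonging to one $i'$ have the same sign. Their absolute values lie between $|i-i'|/2$ and $M+1$. As $r+1$ is even,
$$
(M+1)^{-N}\le G_i(x)\le(4^M/M!)^{r+1}. \tag{8}
$$
Define
$$
Q(z,w)=(M+1)^N\sum_{i=0}^M\sum_{j=0}^r(-1)^{r-j}\binom rjG_i(j\eta)z^iw^j.
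$$
The bound on $\|Q\|_1$ follows from (8).

For $\eta=0$, (i) holds because $Q(z,1)=0$. For $\eta>0$, the value $Q(e^{-t},e^{-t\eta})$ is $(M+1)^Nr!\,\eta^r$ times the divided difference of $x\mapsto e^{-tx}$ at the $N$ nodes $i+j\eta$. We have $r!\,\eta^r\le1$, and the divided difference is at most $|t|^{N-1}e^{|t|(M+1)}/(N-1)!$ in absolute value. Now (i) follows from $N!\ge(N/e)^N$.

For (ii), let $Z_i=\sum_{y\in\mathcal Y_i}\mathsf E_y/y$, where the $\mathsf E_y$ are independent standard exponential variables. Then $G_i(x)=G_i(0)\,\mathbb Ee^{xZ_i}$, so
$$
Q(z,w)=(M+1)^N\sum_{i=0}^Mz^iG_i(0)\,\mathbb E(we^{\eta Z_i}-1)^r.
$$
Every term increases with $w$, because $r$ is odd. We keep only the term $i=0$, whose prefactor is at least one by (8).

Put $x=we^{\eta Z_0}-1$ and $x'=w'e^{\eta Z_0}-1$. Since $Z_0\ge0$, we have $x'-x\ge w'-w$, and thus $\max(|x|,|x'|)\ge(w'-w)/2$. For odd $r$,
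$$
x'^r-x^r\ge\tfrac12(x'-x)\max(|x|,|x'|)^{r-1}.
$$
Finally, $1\in\mathcal Y_0$, so $Z_0$ has a density bounded by one. With probability at least $1/2$ we therefore have $|\eta Z_0+\log w|\ge\eta/4$, and hence $|x|\ge\eta/8$. Taking expectations proves (ii). ∎

Fix $0<\epsilon<1$. For small $\delta$, put $\ell=\log(1/\delta)$ and $\varrho=\delta^{1+\epsilon}$. We say that a statement holds *near $p$* if it holds at $\lambda(\xi I_3+\alpha p'p'^\top)$ for all $(\xi,\alpha)\in\mathcal K$ and all $p'$ with $d^*(p',p)\le\varrho$. All asymptotic notation in this section refers to $\delta\to0$ and is uniform in the directions.

**Proposition 2.** *Let the design be tame. Set $\gamma=2$ if it is resonant and $\gamma=1$ otherwise. For all small $\delta$ and all $p,q$ with $d^*(p,q)\ge\delta$, there is a polynomial $P(\lambda)$ of degree $L$ such that*
$$
L\log L=o(\ell),\qquad\|P\|_1\le\delta^{-\gamma-\epsilon},\qquad P\le-1\text{ near }p,\qquad P\ge1\text{ near }q.
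$$

*Proof.* **Reduction.** It suffices to find a number $\mu\ge c\delta^\gamma$ and a Laurent polynomial $P_0$ with
$$
\|P_0\|_1\le\delta^{-o(1)},\qquad|P_0|\le\mu\delta^{\epsilon-o(1)}\text{ near }p,\qquad P_0\ge\mu\delta^{o(1)}\text{ near }q, \tag{9}
$$
whose exponents satisfy $\sum_i|k_i|\le L_0$, where $L_0\log L_0=o(\ell)$. Indeed, $(\lambda_1\cdots\lambda_m)^{L_0}=\delta^{o(1)}$ throughout the model. We can then take
$$
P=\mu^{-1}\delta^{-\epsilon/2}(\lambda_1\cdots\lambda_m)^{L_0}P_0-2.
$$

**Coordinates.** Put $\phi=d^*(p,q)$ and $\theta=\theta(p)$. Relabel the gradients so that $\theta_1=0$ and $\theta_2=1$. For any direction $p'$, define $x(p')\in\mathbb R^m$ by
$$
a(p')=a_1(p')\mathbf 1+\{a_2(p')-a_1(p')\}\theta+x(p').
$$
The map $x$ is uniformly Lipschitz, its first two coordinates vanish, and $x(p)=0$. Moreover,
$$
\|x(p')\|_\infty\ge c\,d^*(p,p'). \tag{10}
$$

To see this, note that $x_i(p')=u_i^\top Au_i$, where $A$ is $p'p'^\top$ minus a combination of $I_3$ and $pp^\top$. Choose an orthonormal basis in which $p=(1,0,0)^\top$ and $p'=(\cos\phi',\sin\phi',0)^\top$. Then $A_{12}=\sin\phi'\cos\phi'$ and $A_{22}-A_{33}=\sin^2\phi'$. So $A$ has norm at least $c\sin\phi'$, and (10) follows from the spanning property of the design.

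**Rational approximation.** Let $r$ be an odd integer with $r\sim\log\ell$, and put
$$
M=\Bigl\lceil\frac{3\ell}{r\log r}\Bigr\rceil,\qquad N=(r+1)(M+1),\qquad\tau=e^{-\sqrt\ell}.
$$
These choices give
$$
N=o(\ell),\qquad M\log M=o(\ell),\qquad(C/r)^N=\delta^{3+o(1)},\qquad(c\tau)^r=\delta^{o(1)}. \tag{11}
$$

By Dirichlet's simultaneous approximation theorem, there are an integer $1\le v\le(8r)^m$ and a vector $\nu\in\{0,\dots,v\}^m$ with
$$
\eta_*:=\|v\theta-\nu\|_\infty\le\frac1{8r}.
$$
Necessarily $\nu_1=0$ and $\nu_2=v$. With $e_i$ the standard basis of $\mathbb R^m$, put
$$
h^{(i)}=ve_i-\nu_ie_2-(v-\nu_i)e_1.
$$
These integer vectors are orthogonal to $\mathbf 1$ and to $\nu$. They also satisfy
$$
h^{(i)}\cdot\theta=v\theta_i-\nu_i,\qquad h^{(i)}\cdot x(p')=vx_i(p').
$$

**Case 1: $\max(\eta_*,\phi)\ge\tau$.** Choose $i$ with $|v\theta_i-\nu_i|=\eta_*$ and $j$ with $|x_j(q)|=\|x(q)\|_\infty$. Up to sign, one of the vectors $h^{(i)}$, $h^{(j)}$ and $h^{(i)}+h^{(j)}$, which we call $h$, satisfies
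$$
\eta:=h\cdot\theta\in\Bigl[\frac{\eta_*}2,\frac1{4r}\Bigr],\qquad|h\cdot x(q)|\ge\frac v2\|x(q)\|_\infty\ge c\phi.
$$
Indeed, if $h^{(i)}$ fails the second lower bound and $h^{(j)}$ fails the first, their sum satisfies both.

At a tensor with direction $p'$, put $t=\alpha\{a_2(p')-a_1(p')\}$, which is bounded. Then
$$
z:=\lambda_2/\lambda_1=e^{-t},\qquad w:=\lambda^h=e^{-t\eta}e^{-\alpha\,h\cdot x(p')}.
$$
Take $Q$ from Lemma 4. Near $p$ we have $|w-e^{-t\eta}|\le Cv\varrho$. The derivative of $Q$ in $w$ is at most $C^N$ on bounded sets. Thus, by Lemma 4(i) and (11),
$$
|Q(z,w)|\le(C/r)^N+C^Nv\varrho\le\delta^{1+\epsilon-o(1)}.
$$

Near $q$, the difference $w-e^{-t\eta}$ has a fixed sign and absolute value at least $c\phi$, because $v\varrho=o(\phi)$. By Lemma 4(ii), for the corresponding choice of sign,
$$
\pm Q(z,w)\ge c\phi(c\tau)^{r-1}-(C/r)^N\ge\delta^{1+o(1)}.
$$
Hence $P_0=\pm Q(\lambda_2/\lambda_1,\lambda^h)$ satisfies (9), with $\mu=\delta$ and $L_0=2M+4rv$.

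**Case 2: $\max(\eta_*,\phi)<\tau$.** The point $\nu/v$ is within $\tau$ of $\Theta$, while $v$ is at most a fixed power of $\log\ell$. For small $\delta$, tameness forces $\nu/v=\theta(p_0)$ for some direction $p_0$. This case therefore occurs only for resonant designs.

The vector $x(p_0)$ is a multiple of $\nu/v-\theta$, by a factor in $(0,1]$. By (10), both $p$ and $q$ are within $C\tau$ of $p_0$. Take Cartesian coordinates with $p_0$ as the third axis, and use the chart
$$
\zeta(p')=\frac{p_1'+\mathrm ip_2'}{p_3'}\in\mathbb C,
$$
which is bi-Lipschitz near $p_0$. The proposition is unchanged when $(p,q,P)$ is replaced by $(q,p,-P)$. We may thus assume that $|\zeta(q)|\ge|\zeta(p)|$, which gives $|\zeta(q)|\ge c\delta$.

Choose $\beta\in\mathbb C$ with $|\beta|=1$ and $\beta\zeta(q)\{\zeta(q)-\zeta(p)\}>0$. Define
$$
\Psi(p')=\operatorname{Re}\bigl[\beta(p_1'+\mathrm ip_2')\{p_1'+\mathrm ip_2'-\zeta(p)p_3'\}\bigr]
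=p_3'^2\operatorname{Re}\bigl[\beta\zeta(p')\{\zeta(p')-\zeta(p)\}\bigr].
$$
The second expression shows that
$$
|\Psi|\le C|\zeta(q)|\varrho\ \text{ near }p,\qquad\Psi\ge c|\zeta(q)|\delta\ \text{ near }q. \tag{12}
$$

The first expression shows that $\Psi$ is a quadratic form with bounded coefficients, that it has trace zero, and that $\Psi(p_0)=0$. By the spanning property, $\Psi(p')=y\cdot a(p')$ for a bounded vector $y$. The two vanishing conditions give $y\cdot\mathbf 1=0$ and $y\cdot\nu=0$. Consequently $y=v^{-1}\sum_iy_ih^{(i)}$, and
$$
\alpha\Psi(p')=-v^{-1}\sum_iy_i\log\lambda^{h^{(i)}}. \tag{13}
$$

Since $h^{(i)}\cdot a(p_0)=0$, we have $|\lambda^{h^{(i)}}-1|\le Cv\tau\le\tau^{1/2}$ near both $p$ and $q$. Define $P_0$ by replacing each logarithm in (13) with its Taylor polynomial at $1$ of degree $\lceil8\sqrt\ell\rceil$. Then
$$
P_0=\alpha\Psi+O(\delta^4),\qquad\|P_0\|_1\le e^{O(\sqrt\ell)},\qquad L_0=O(v\sqrt\ell).
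$$
By (12), condition (9) holds with $\mu=|\zeta(q)|\delta\ge c\delta^2$. ∎

### S5. Proof of the upper bounds in Theorem 3

We pass from pairwise tests to an estimator in the manner of Le Cam (1973) and Birgé (1983). Fix $0<a<1/(2\gamma+d/2)$ and put $\delta=n^{-a}$. The number $\epsilon$ is chosen at the end.

**Candidates.** Let $W$ be the set of voxels with $\|s\|_\infty\le c\sqrt\varrho$. For $d=0$, let $W$ contain all voxels. Then $|W|\ge cn\varrho^{d/2}$.

Partition the possible values of $p(s)p(s)^\top$ and its gradient at $s=0$ into at most $\varrho^{-C}$ cells of diameter $c\varrho$. From each cell that is attained, select one admissible field as a candidate. By Taylor's theorem, if $c$ is small, some candidate $p^*$ is within $\varrho$ of the true field throughout $W$.

Call two candidates $p,q$ *rivals* if $d^*(p(0),q(0))\ge3\delta$. The matrix $A(s)=p(s)p(s)^\top-q(s)q(s)^\top$ has operator norm $\sin d^*(p(s),q(s))$. For rivals, $s\in W$ and large $n$,
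$$
\|A(s)\|_{\rm op}+\|A(-s)\|_{\rm op}\ge2\|A(0)\|_{\rm op}-C\varrho\ge2\delta.
$$
Rivals are thus at least $\delta$ apart on a set $W_{pq}$ that contains at least half of $W$.

**Tests.** For each pair of rivals and each $s\in W_{pq}$, apply Proposition 2 to $p(s)$ and $q(s)$. By (5), the resulting polynomial has an unbiased estimator with second moment at most $V=\delta^{-2\gamma-4\epsilon}$. Clip this estimator to $[-2V,2V]$, which changes its mean by at most $1/2$.

Sum the clipped statistics over $W_{pq}$. Declare $q$ the winner if the sum is positive, and $p$ otherwise. If one of the two rivals is $p^*$, every summand has mean at least $1/2$ in its favor, whatever the eigenvalues. By Bernstein's inequality and a union bound, the probability that $p^*$ loses to any rival is at most
$$
\varrho^{-C}\exp(-cn\varrho^{d/2}/V).
$$
Since $a(2\gamma+d/2)<1$, this tends to zero when $\epsilon$ is small enough.

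**Estimator.** Report the value at $0$ of any candidate that defeats all its rivals. If there is none, report an arbitrary direction. With probability tending to one, uniformly over the model, $p^*$ defeats all its rivals. The selected candidate is then not a rival of $p^*$, so the error is at most $3\delta+\varrho$.

Therefore $\Delta_n\le4n^{-a}$ for large $n$, for every $a<2/(4\gamma+d)$. ∎

### S6. Proof of Proposition 1

Distances in this section are taken in the maximum norm.

Suppose the design has algebraic coordinates. The graph of $y\mapsto\operatorname{dist}(y,\Theta)$ is then defined by a first-order formula over the reals with integer coefficients. By the Tarski–Seidenberg theorem (see Bochnak, Coste and Roy, 1998), it is a Boolean combination of sign conditions on finitely many integer polynomials $P_j(y,t)$.

For fixed $y$, the distance is a root of some $P_j(y,\cdot)$ that is not identically zero. Otherwise all signs would be locally constant in $t$, and the graph would contain a vertical segment. For $y=\nu/v$, clearing denominators gives integer coefficients bounded by $Cv^C$. A nonzero root of such a polynomial has absolute value at least $(1+Cv^C)^{-1}$. The design is therefore tame.

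Now let the $u_i$ be independent and uniform on the sphere. They form a design almost surely. Let $\Omega_\epsilon$ be the event that, for every $p$, at most two of the numbers $a_i(p)$ are below $\epsilon$. Any three of the $u_i$ are almost surely linearly independent, so $\mathbb P(\Omega_\epsilon)\to1$ as $\epsilon\to0$.

Fix $y\in[0,1]^m$ and a number $t>0$ that is small relative to $\epsilon$. If $\operatorname{dist}(y,\Theta)\le t$, then
$$
\|a(p)-c_0\mathbf 1-c_1y\|_\infty\le Ct \tag{14}
$$
for some $(p,c_0,c_1)$ in a fixed $t$-net of $\mathcal M\times[0,1]^2$ with $O(t^{-4})$ points. On $\Omega_\epsilon$, this can happen only at net points for which at least $m-2$ of the numbers $c_0+c_1y_i$ exceed $\epsilon/2$.

For fixed $p$, the $a_i(p)$ are independent with density $1/(2\sqrt x)$ on $(0,1)$. At such a net point, (14) therefore has probability at most $C_\epsilon t^{m-2}(t^{1/2})^2$. Since $m\ge6$,
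$$
\mathbb P\bigl(\Omega_\epsilon\cap\{\operatorname{dist}(y,\Theta)\le t\}\bigr)\le C_\epsilon t^{m-5}\le C_\epsilon t.
$$

Take $y=\nu/v$ and $t=cv^{-m-2}$, and sum over $\nu\in\{0,\dots,v\}^m$ and $v\ge1$. The total is at most $C_\epsilon c$. Letting $c\to0$ and then $\epsilon\to0$ shows that, almost surely, there is a $c>0$ with $\operatorname{dist}(\nu/v,\Theta)>cv^{-m-2}$ for all $\nu$ and $v$. Such a design is tame and not resonant. ∎
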